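# Capacitated Facility Location over Time and the Hardness of Covering Points by Rectangles

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Constant-factor approximation algorithms are now known for many facility location problems with capacities. We ask whether such guarantees survive when demand changes over time. In the single-period problem, facilities $\mathcal F$ and clients $\mathcal D$ lie in a metric space with distances $c_{ij}$. Facility $i$ has an *opening cost* $f_i$ and a hard *capacity* $u_i$. Each client's demand may be split among open facilities, and each unit pays the distance that it travels.

We study two extensions. In both we are given demand vectors $d_1,\dots,d_T$ with positive weights $w_1,\dots,w_T$, and we choose a set $S_t$ of open facilities for each $t$. Let $C_t(S)$ be the minimum cost of assigning $d_t$ to $S$.

- In the *multi-period problem*, $w_t$ is the duration of period $t$. Facility $i$ costs $f_i$ each time it is opened, plus a *running cost* $g_i$ per unit of time that it stays open. With $S_0=\emptyset$, we minimize
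$$\sum_t \Big(f(S_t\setminus S_{t-1})+w_t\,g(S_t)+w_t\,C_t(S_t)\Big).$$
- In the *$k$-stage problem*, $w_t$ is the probability of scenario $t$. Information is revealed through partitions $\mathcal P_1,\dots,\mathcal P_k$ of the scenarios, each refining the previous one. Facility $i$ must be ordered at a prescribed stage $\sigma(i)$, so the decision on $i$ is constant on each cell of $\mathcal P_{\sigma(i)}$. We minimize $\sum_t w_t\big(f(S_t)+C_t(S_t)\big)$. (The cells of $\mathcal P_1$ give independent instances, so $\mathcal P_1$ could equally be required to be trivial.)

Periods and scenarios are listed explicitly, numbers are written in binary, and $N$ denotes the input length.

Levi, Shmoys, & Swamy [21] gave an LP-based 5-approximation algorithm for a single period with equal opening costs. They decompose the input into instances with a single demand node, each of which is easy to handle. We show that a *sequence* of such instances is already hard. With one demand node, facilities on a line, and equal opening costs, the multi-period problem is NP-hard to approximate within any constant. It is hard to approximate within $(\log N)^{1-\varepsilon}$, for every $\varepsilon>0$, unless NP has randomized quasi-polynomial-time algorithms. For each fixed $k\ge5$, the $k$-stage problem with one demand node cannot be approximated within $k/2-1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

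The hard instances have exponentially large capacities, demands and distances, and exponentially small weights. Their running costs, or in the $k$-stage problem the opening costs of different stages, are unequal. We prove no lower bound for polynomially bounded data, and we do not improve the known bounds for a single period.

These lower bounds are nearly tight. For arbitrary metrics, costs and capacities, we give a randomized $O(\log N)$-approximation algorithm for the multi-period problem, and a deterministic $O(k)$-approximation algorithm for the $k$-stage problem.

Behind the lower bounds is a result on a basic problem of computational geometry. In *rectangle cover*, we are given points and axis-parallel rectangles in the plane, and seek the fewest rectangles that cover all the points. Logarithmic guarantees follow from the greedy algorithm or from $\varepsilon$-nets [6]. Pach & Tardos [23] proved an $\varepsilon$-net lower bound which shows that the natural LP can do no better. To our knowledge, the strongest hardness result was APX-hardness (see Chan & Grant [10]), and a constant-factor approximation had not been ruled out. We prove that unweighted rectangle cover is NP-hard to approximate within any constant. Under the quasi-polynomial assumption above, it is hard to approximate within $(\log N)^{1-\varepsilon}$. These instances use only polynomially bounded coordinates.

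For a single period, Bansal, Garg, & Gupta [3] obtained a factor of 5 by local search. An, Singh, & Svensson [1] found an LP with constant integrality gap, and Kao [20] improved its analysis. Friggstad & Wu [15] obtain $3+\varepsilon$ for equal opening costs.

For multiple periods, neither distances nor capacities alone prevent a constant guarantee in closely related models. Uncapacitated facility leasing, introduced by Anthony & Gupta [2], has a 3-approximation algorithm due to Nagarajan & Williamson [22]. Covering a demand profile by capacitated time intervals has a 4-approximation algorithm due to Bar-Noy et al. [5].

In the stochastic setting, Swamy & Shmoys [25] gave guarantees linear in $k$ for several $k$-stage problems, including uncapacitated facility location. Byrka & Srinivasan [7] removed the dependence on $k$ for set cover and vertex cover, and Yu & Shen [26] study a capacitated multi-stage model. Our bounds show that with capacities a linear dependence on $k$ can be unavoidable.

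**Our Techniques.** A facility is useful for a single demand if it is both large enough and close enough. With widely separated scales, these conditions describe an interval of demand sizes. A facility that is open for an interval of time therefore covers a rectangle. Related translations of capacities into geometry appear in [4, 9].

The main step is to embed a hard covering problem into rectangles. We write the column and the row of a grid cell with $k$ digits each, and use $k$ tilings of the grid by rectangles of equal area. Similar families underlie [23]. A rectangle of the $\ell$th tiling determines column digits $1,\dots,\ell$ and row digits $\ell,\dots,k$, much as a layer does in the multilayered PCP of Dinur et al. [14]. Only this tiling sees both digits in position $\ell$, and we hide a label of the hard instance in that pair. The idea of splitting a secret into two shares in this way is borrowed from leakage-resilient storage [13]. A short reachability argument shows that the other tilings gain almost nothing from seeing one share.

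The algorithms follow the round-or-cut approach of [1, 8]. For each period we derive a valid inequality from an auxiliary transportation problem. Once this inequality holds, it is enough to open a facility in or near each of polynomially many sets of large fractional weight.

## 2 A Cut Problem

A *layered graph* $G$ of depth $k$ has nodes on levels $0,\dots,k$, with a single source on level 0 and a single sink on level $k$. The arcs of *layer* $\ell$ go from level $\ell-1$ to level $\ell$. Parallel arcs are allowed, and we assume that there is a source–sink path. Every arc has a label, and no label occurs in two layers.

A *cut* is a set of labels that meets every source–sink path. Let $\tau(G)\ge1$ be the minimum size of a cut. The *multiplicity* of $G$ is the largest number of arcs that share a label.

The *$\rho$-gap version* of a minimization problem asks us to distinguish, given an instance and a number $\kappa$, between optimum at most $\kappa$ and optimum greater than $\rho\kappa$. We use two known results.

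- **(H1)** For some $\rho_0>1$, the $\rho_0$-gap version of vertex cover in graphs of maximum degree 3 is NP-hard [11].
- **(H2)** For every $k\ge5$ and $1<\rho<\frac k2-1+\frac1{2k}$, the $\rho$-gap version of vertex cover in $k$-uniform $k$-partite hypergraphs, with the partition given, is NP-hard [17]. (Vertex weights are removed by the usual duplication of vertices.)

Gaps can be amplified by substitution, a standard device for labelled graphs (see, e.g., [18]). To form $G\circ G'$, replace each arc of $G$ by its own copy of $G'$. If the arc had label $v$, change each label $v'$ in that copy to $(v,v')$. The depth, the number of arcs and the multiplicity are all multiplicative.

**Lemma 2.1.** *We have $\tau(G\circ G')=\tau(G)\,\tau(G')$.*

*Proof.* For a set $Z$ of labels of $G\circ G'$, let $Z_v=\{v':(v,v')\in Z\}$. A copy that replaces an arc labelled $v$ is blocked exactly when $Z_v$ is a cut of $G'$. So $Z$ is a cut exactly when the labels $v$ with this property form a cut of $G$. □

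**Lemma 2.2.** *The $\rho$-gap version of computing $\tau$ is NP-hard*

*(i) for every constant $\rho$, on graphs whose depth and multiplicity are constants depending on $\rho$;*

*(ii) for some $\rho>k/2-1$, on graphs of any fixed depth $k\ge5$.*

*Proof.* For (ii), create a separate source–sink path for each hyperedge, and label its $\ell$th arc by the vertex of that hyperedge in part $\ell$. Cuts are exactly vertex covers, so (H2) applies.

For (i), properly color a graph $(V,E)$ from (H1) with four colors. For each edge, create a separate source–sink path of four links. If an endpoint of the edge has color $\ell$, then link $\ell$ is one arc labelled by that endpoint. Otherwise it consists of $|V|$ parallel arcs with new labels. Every vertex cover is a cut, and a cut with fewer than $|V|$ labels contains a vertex cover. Hence $\tau$ is the vertex cover number. The $e$-fold product of this graph with itself has depth $4^e$ and multiplicity at most $3^e$, and by Lemma 2.1 the gap becomes $\rho_0^e$. □

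## 3 Covering Points by Rectangles

In this section we reduce the cut problem to rectangle cover. Up to a known scaling factor, the reduction preserves the optimum almost exactly.

### 3.1 Mixing Colorings

Write $[n]=\{0,\dots,n-1\}$. Let $p$ be a prime and let $M=p^8$. A *product set* is a set $A\times B$ with arbitrary $A,B\subseteq[M]$. A coloring $\chi:[M]^2\to[p]$ is *$\Delta$-mixing* if, for every union $W$ of at most $\Delta$ product sets and every color $v$,
$$\left|\frac{|W|}{M^2}-\frac{p\,|W\cap\chi^{-1}(v)|}{M^2}\right|\le\frac1{p^2}.\tag{1}$$

**Lemma 3.1.** *If $\Delta\le p$, then a uniformly random coloring is $\Delta$-mixing with probability at least $0.99$. If $2^\Delta\le p$, then the inner product on $\mathbb F_p^8$ is $\Delta$-mixing.*

*Proof.* For fixed $W$ and $v$, a failure of (1) is a deviation of more than $M^2/p^3$ in a sum of at most $M^2$ independent indicators. By Hoeffding's inequality, its probability is at most $2e^{-2M^2/p^6}=2e^{-2Mp^2}$. There are at most $p\,2^{2M\Delta}\le p\,2^{2Mp}$ pairs $(W,v)$, so a union bound gives the first claim.

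For the second claim, identify $[M]$ with $\mathbb F_p^8$, and let $\omega$ be a primitive $p$th root of unity. We use the standard discrepancy bound for the inner product (see [12]). For $\lambda\neq0$, the matrix $(\omega^{\lambda\langle\alpha,\beta\rangle})$ has orthogonal rows of length $\sqrt M$. Its entries over $A\times B$ therefore sum to at most $\sqrt{M|A||B|}\le M^{3/2}$ in absolute value. Since
$$p\,|(A\times B)\cap\chi^{-1}(v)|=\sum_{\lambda\in\mathbb F_p}\ \sum_{\alpha\in A,\,\beta\in B}\omega^{\lambda(\langle\alpha,\beta\rangle-v)},$$
the left side of (1) is at most $p/\sqrt M=p^{-3}$ for a single product set.

Now let $W=\bigcup_{h\le\Delta}A_h\times B_h$. Grouping the values of $\alpha$ according to which sets $A_h$ contain them splits $W$ into at most $2^\Delta\le p$ disjoint product sets. Adding their errors gives (1). □

### 3.2 The Construction

Let $G$ be a layered graph of depth $k$ and multiplicity $\Delta$, with at most $p$ arcs. Name the labels within each layer by distinct elements of $[p]$, so that a label is a pair $(\ell,v)$. Fix a $\Delta$-mixing coloring $\chi$, and let $X=M^k$.

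1. **The grid.** A *cell* is a pair $(\alpha,\beta)\in[M]^k\times[M]^k$. We place it in column $\sum_\ell\alpha_\ell M^{k-\ell}$ and row $\sum_\ell\beta_\ell M^{\ell-1}$ of an $X\times X$ grid.

2. **The rectangles.** A *tile of type $\ell$* is the set of cells with given values of
$$\alpha_1,\dots,\alpha_\ell\quad\text{and}\quad\beta_\ell,\dots,\beta_k.$$
It is an axis-parallel rectangle with $M^{k-\ell}$ columns and $H_\ell=M^{\ell-1}$ rows. Its *label* is $(\ell,\chi(\alpha_\ell,\beta_\ell))$. Each cell lies in exactly one tile of each type. All tiles of all $k$ types are available.

3. **The points.** A cell is *marked* if the labels of its $k$ tiles are, in order, the labels along some source–sink path of $G$. The marked cells must be covered.

We call this a *tile instance*, and write $\mathrm{opt}$ for the minimum size of a cover. Its size is at least $X$ and at most polynomial in $X$.

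### 3.3 Analysis

Let $Q=M^{k+1}/p$, which is approximately the number of tiles with any one label. We show that $\mathrm{opt}$ is close to $Q\,\tau(G)$. Lemma 3.2 gives the easy direction. In Lemma 3.3 we use a cover to define a cut of $G$ at every cell, marked or not, and then bound the average size of these cuts.

**Lemma 3.2.** *We have $\mathrm{opt}\le(1+p^{-2})\,Q\,\tau(G)$.*

*Proof.* The tiles whose labels lie in a minimum cut cover every marked cell. The number of tiles with label $(\ell,v)$ is $M^{k-1}|\chi^{-1}(v)|$. By (1) with $W=[M]^2$, this is at most $(1+p^{-2})Q$. □

**Lemma 3.3.** *We have $\mathrm{opt}\ge(1-k/p)\,Q\,\tau(G)$.*

*Proof.* Let $\mathcal R$ be a cover. Call a node $q$ on level $\ell$ *live* at the cell $(\alpha,\beta)$ if there are a path from the source to $q$ and a vector $\beta'\in[M]^k$ such that

- $\beta'$ agrees with $\beta$ in positions $\ell+1,\dots,k$, and
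- for each $h\le\ell$, the type-$h$ tile containing $(\alpha,\beta')$ has the label of the $h$th arc of the path, and is not in $\mathcal R$.

The source is always live. The sink is never live, since otherwise $(\alpha,\beta')$ would be an uncovered marked cell. Let $Z(\alpha,\beta)$ be the set of labels of arcs whose tail is live and whose head is not. Every source–sink path contains such an arc, so $Z(\alpha,\beta)$ is a cut.

Whether a node on level $\ell$ is live depends only on $\alpha_1,\dots,\alpha_\ell$ and $\beta_{\ell+1},\dots,\beta_k$. Fix a label $(\ell,v)$, and fix the $k-1$ digits
$$\gamma=(\alpha_1,\dots,\alpha_{\ell-1},\ \beta_{\ell+1},\dots,\beta_k).$$
For an arc of layer $\ell$, the status of its tail now depends only on $\beta_\ell$, and the status of its head only on $\alpha_\ell$. At most $\Delta$ arcs have label $(\ell,v)$. Hence the pairs $(\alpha_\ell,\beta_\ell)$ for which $(\ell,v)\in Z(\alpha,\beta)$ form a union $W$ of at most $\Delta$ product sets.

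Suppose that $(\alpha_\ell,\beta_\ell)\in W$ has color $v$. We claim that the type-$\ell$ tile $R$ specified by $\gamma,\alpha_\ell,\beta_\ell$ belongs to $\mathcal R$. Take a cell $(\alpha,\beta)$ of $R$, and an arc $(q,q')$ with label $(\ell,v)$ such that $q$ is live and $q'$ is not. The vector $\beta'$ that witnesses that $q$ is live agrees with $\beta$ in positions $\ell,\dots,k$. So $R$ is also the type-$\ell$ tile containing $(\alpha,\beta')$, and it has the label of the arc $(q,q')$. If $R\notin\mathcal R$, then the same $\beta'$, with the path extended by this arc, would show that $q'$ is live. This proves the claim.

Let $n(\ell,v,\gamma)$ be the number of tiles in $\mathcal R$ with label $(\ell,v)$ and digits $\gamma$. The claim gives $|W\cap\chi^{-1}(v)|\le n(\ell,v,\gamma)$. For a uniformly random cell, (1) therefore yields
$$\Pr\big[(\ell,v)\in Z\mid\gamma\big]=\frac{|W|}{M^2}\le\frac{p\,n(\ell,v,\gamma)}{M^2}+\frac1{p^2}.$$
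Averaging over the $M^{k-1}$ values of $\gamma$, and summing over at most $kp$ labels, we obtain
$$\tau(G)\le \mathrm E\,|Z|\le\frac{|\mathcal R|}{Q}+\frac kp.$$
The lemma follows since $\tau(G)\ge1$. □

The size of $M$ depends on the number of arcs of $G$, and not on its number of paths. This is what allows a nearly logarithmic gap in the following theorem.

**Theorem 3.4.** *The $\rho$-gap version of unweighted rectangle cover, restricted to tile instances,*

*(i) is NP-hard for every constant $\rho$, with a constant number of tile types depending on $\rho$;*

*(ii) has no randomized polynomial-time algorithm for some $\rho>k/2-1$, with any fixed number $k\ge5$ of types, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*

*(iii) has no randomized polynomial-time algorithm for $\rho=(\log X)^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.*

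*Proof.* By Lemmas 3.2 and 3.3, the construction loses a factor of at most $(1+p^{-2})/(1-k/p)$ in the gap. This is at most 2 when $p\ge3k$, and tends to 1 as $p/k$ grows. Also, $X=p^{8k}$ is polynomial in $p$ when $k$ is constant.

For (i), apply Lemma 2.2(i) with gap $2\rho$. Take the least prime $p$ that exceeds $3k$, $2^\Delta$ and the number of arcs, and use the inner product. For (ii), apply Lemma 2.2(ii) with a sufficiently large prime of polynomial size, and use a random coloring.

For (iii), fix $k_0\ge5$ with $k_0/2-1\ge k_0^{1-\varepsilon/2}$. Let $G_0$ be a graph of depth $k_0$ with $n$ arcs, as in Lemma 2.2(ii). Let $e$ be the least integer with $k:=k_0^e\ge(\log n)^{4/\varepsilon}$, and let $G$ be the $e$-fold product of $G_0$. Then $e=O(\log\log n)$, the graph $G$ has $n^e$ arcs, and the gap for $G$ is at least $k^{1-\varepsilon/2}$.

Use a random coloring with the least prime $p\ge\max(n^e,3k)$. For large $n$,
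$$\log X=8k\log p=O(k\log n\log\log n)\le k^{1+\varepsilon/2}.$$
So the reduction takes time $n^{\mathrm{polylog}\,n}$. The resulting gap is at least
$$\tfrac12k^{1-\varepsilon/2}\ge k^{(1+\varepsilon/2)(1-\varepsilon)}\ge(\log X)^{1-\varepsilon}.\qquad\square$$

## 4 The Single-Demand-Node Problem over Time

Given a tile instance, let $\Lambda=4X^4$. Place one client at the origin of the real line. For each type $\ell$, and each interval $I$ of columns spanned by a tile of that type, create a facility $(\ell,I)$ with
$$\text{position }\Lambda^{\min I}\qquad\text{and}\qquad\text{capacity }\Lambda^{\max I}.$$
There are at most $2X\le\Lambda/2$ facilities. We say that facility $(\ell,I)$ *fits* column $a$ if $a\in I$.

**Lemma 4.1.** *Suppose that the demand is $\Lambda^a$. If an open facility fits column $a$, then the assignment cost is at most $\Lambda^{2a}$. Otherwise, any feasible assignment costs at least $\Lambda^{2a+1}/2$.*

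*Proof.* A fitting facility has capacity at least $\Lambda^a$ and distance at most $\Lambda^a$. If no open facility fits, then every open facility within distance $\Lambda^a$ has capacity at most $\Lambda^{a-1}$. Together these serve at most half of the demand. The other half travels at least $\Lambda^{a+1}$. □

We let row $b$ correspond to the time interval $[b,b+1]$. For each marked cell of this row, say in column $a$, the interval contains a period with demand $\Lambda^a$ and duration $\Lambda^{-2a}/(2X^2)$. The rest of the interval is one period with zero demand. All these numbers have $O(X\log X)$ bits, so $\log N=O(\log X)$.

Call a solution *good* if a fitting facility is open during the period of every marked cell. By Lemma 4.1, the total assignment cost of a good solution is at most $1/2$. That of any other solution is at least $\Lambda/(4X^2)=X^2\ge\mathrm{opt}$.

**Theorem 4.2.** *Consider the multi-period problem with binary data, one client, facilities on a line, all opening costs equal to 1, and facility-dependent running costs. It is NP-hard to approximate within any constant. For every fixed $\varepsilon>0$, it has no $(\log N)^{1-\varepsilon}$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.*

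*Proof.* Give facility $(\ell,I)$ running cost $1/H_\ell$. A type-$\ell$ tile with columns $I$ corresponds to keeping $(\ell,I)$ open throughout the $H_\ell$ rows of the tile, which costs 2. A cover thus gives a good solution, and $OPT\le2\,\mathrm{opt}+\frac12\le3\,\mathrm{opt}$.

Conversely, consider a good solution. A maximal stretch of duration $D$ during which $(\ell,I)$ is open costs $1+D/H_\ell$. It overlaps the rows of at most $2+D/H_\ell$ type-$\ell$ tiles with columns $I$. Taking these tiles for every stretch gives a cover, so the solution costs at least $\mathrm{opt}/2$. A solution that is not good costs at least $\mathrm{opt}$.

Hence $\mathrm{opt}/2\le OPT\le3\,\mathrm{opt}$. The claims follow from Theorem 3.4(i), and from Theorem 3.4(iii) with $\varepsilon/2$ in place of $\varepsilon$. □

**Theorem 4.3.** *Consider the $k$-stage problem with binary data, one client, facilities on a line, and equal opening costs within each stage. For each fixed $k\ge5$, it has no $(k/2-1)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No constant factor is achievable for all fixed $k$ unless $\mathrm P=\mathrm{NP}$.*

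*Proof.* Turn each period into a scenario whose probability is its duration divided by $X$. Let $\mathcal P_{k+1-\ell}$ group the scenarios by the row intervals of the type-$\ell$ tiles. Facility $(\ell,I)$ is ordered at stage $k+1-\ell$ and has opening cost $1/H_\ell$.

A decision to open a facility on a cell of its partition is now exactly a tile, and it adds $1/X$ to the expected cost. Good solutions are exactly covers. So $\mathrm{opt}\le X\cdot OPT\le\mathrm{opt}+\frac12$. The additive term is negligible, since $\mathrm{opt}\ge Q/2$ by Lemma 3.3. Now apply parts (ii) and (i) of Theorem 3.4. □

## 5 Rounding an LP

We now give the algorithms for general instances. Let $m=|\mathcal F|$. We scale demands and capacities to integers, discard facilities of capacity zero, and assume that the instance is feasible. We also assume that $OPT>0$, since otherwise it is optimal to open just the facilities that cost nothing.

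We add a free facility that is always open and can serve all of the demand. It lies at the same large distance from every other point, so that sending one unit to it in any period costs more than our final bound. Optimal assignments can be taken to be integral, so our solution will not use it. Its role is to make every $C_t(S)$ finite.

### 5.1 A Valid Inequality

Partition the facilities into $k$ *groups* according to their stage. For the multi-period problem, use one group and set $k=1$. Let $\eta=1/(24k)$.

Fix an index $t$ and a vector $y\in[0,1]^{\mathcal F}$. Facility $i$ is *large* if $y_i\ge\eta$, and *small* otherwise. The added facility counts as large. For a small facility $i$, let $r_i$ be the least radius such that
$$B_i=\{i'\text{ small, in the group of }i:\ u_{i'}\ge u_i,\ c_{ii'}\le r_i\}$$
satisfies $y(B_i)\ge\eta$. Set $r_i=\infty$ if there is no such radius.

We define an auxiliary transportation problem for the demand $d_t$. A large facility keeps its capacity and its distances. A small facility with $r_i<\infty$ has capacity $3u_iy_i$, and serves client $j$ at unit cost $c_{ij}+r_i/2$. The remaining facilities are omitted. Let $A_t(y)$ be the optimal value.

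**Lemma 5.1.** *Given $y$, we can compute in polynomial time an affine function $L$ such that $L(y)\ge A_t(y)/3$, and $L(\mathbf 1_O)\le C_t(O)$ for every set $O$ of open facilities.*

*Proof.* Let $x$ be an optimal auxiliary flow. Let $\lambda_i\ge0$ be optimal dual prices of the capacity constraints, with $\lambda_i=0$ for omitted facilities. For a point $v$, let $\pi(v)$ be the minimum of $c_{vi}+\lambda_i$ over large $i$ and of $c_{vi}+r_i/2+\lambda_i$ over small $i$. The function $\pi$ is nonnegative and 1-Lipschitz. By complementary slackness, $i$ attains the minimum for $j$ whenever $x_{ij}>0$, and $i$ is saturated whenever $\lambda_i>0$.

For each client $j$, let $E_j=\{i\text{ small}:2c_{ij}<\pi(j)<r_i\}$. Define $L$ by
$$2L(\bar y)=\sum_{i\text{ large},\,j}x_{ij}c_{ij}\big(1-3\bar y(E_j)\big)+\sum_{i\text{ small},\,j}x_{ij}\pi(j)\big(1-\bar y(E_j)\big)-2\sum_{i\text{ small}}u_i\lambda_i\bar y_i.$$

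We first bound $L(y)$. Among the members of $E_j$ in one group, let $i$ have the least capacity. All of them lie within distance $\pi(j)<r_i$ of $i$, so their total weight is less than $\eta$. Hence $y(E_j)\le k\eta=1/24$.

If $i$ is small and $x_{ij}>0$, then $\pi(j)=c_{ij}+r_i/2+\lambda_i$. Moreover, $\sum_jx_{ij}\lambda_i=3u_iy_i\lambda_i$. Therefore
$$2L(y)\ge\tfrac78A_t(y)+\big(\tfrac{23}{8}-2\big)\sum_{i\text{ small}}u_iy_i\lambda_i\ge\tfrac23A_t(y).$$

Now fix $O$, and define
$$\varphi(v)=\min\Big\{\pi(v),\ \min_{o\in O\text{ small}}\max\big(2c_{vo},\,2\pi(v)-r_o\big)\Big\}.$$
This function is nonnegative and 2-Lipschitz. Summing $2c_{ij}\ge\varphi(j)-\varphi(i)$ over an optimal assignment to $O$ gives
$$2C_t(O)\ge\sum_jd_t(j)\varphi(j)-\sum_{i\in O}u_i\varphi(i).$$
A small $i\in O$ has $\varphi(i)\le\max(0,2\pi(i)-r_i)\le2\lambda_i$. A large $i$ with $\varphi(i)>0$ has $\lambda_i\ge\pi(i)>0$, so it is saturated by $x$. It follows that
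$$2C_t(O)\ge\sum_{i\text{ large},\,j}x_{ij}\big(\varphi(j)-\varphi(i)\big)+\sum_{i\text{ small},\,j}x_{ij}\varphi(j)-2\sum_{i\in O\text{ small}}u_i\lambda_i.\tag{2}$$

If $O\cap E_j=\emptyset$, then $\varphi(j)=\pi(j)$. In this case $\varphi(j)-\varphi(i)\ge\pi(j)-\lambda_i=c_{ij}$ for each large $i$ with $x_{ij}>0$. If $O\cap E_j\ne\emptyset$, we use $\varphi(j)\ge0$ and $\varphi(j)-\varphi(i)\ge-2c_{ij}$. In both cases, each term of (2) is at least the corresponding term of $2L(\mathbf 1_O)$. □

### 5.2 The Algorithm

Our relaxation has variables $y_{it}\in[0,1]$ for the open sets, and $z_t\ge0$ for the assignment costs. For the multi-period problem, with $y_{i0}=0$, the objective is
$$\sum_{i,t}f_i\,(y_{it}-y_{i,t-1})^++\sum_tw_t\Big(\sum_ig_iy_{it}+z_t\Big).$$
For the $k$-stage problem it is $\sum_tw_t(\sum_if_iy_{it}+z_t)$, where the variables $y_{it}$ are identified within each cell of $\mathcal P_{\sigma(i)}$.

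1. **Finding a fractional solution.** For a budget $B$, run the ellipsoid method. At a point $(y,z)$ within the variable bounds and the budget, generate $z_t\ge L(y_t)$ from Lemma 5.1 for each $t$. Stop if all these inequalities hold, and otherwise use a violated one as a cut. Start with a positive lower bound on $OPT$ of polynomial encoding length, and double $B$ until a point is found.

2. **Opening hubs.** For each $t$, open every large facility. Also open small facilities so that each small $i$ with $r_i<\infty$ has an open *hub* $s(i)$ in its group, with $u_{s(i)}\ge u_i$ and $c_{i,s(i)}\le3r_i$.

3. **Opening batches.** For each hub $s$ and integer $h\ge0$, list the facilities with $s(i)=s$ and $2^{-h-1}u_s<u_i\le2^{-h}u_s$ in increasing order of $r_i$. Cut the list into consecutive *batches*, ending a batch as soon as its $y$-weight reaches $\eta$. Every batch has weight less than $2\eta$, and only the last can be incomplete. Open a facility from each complete batch.

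The choices in Steps 2 and 3 differ between the two problems. We specify them in the proof of Theorem 5.5.

### 5.3 Analysis

**Lemma 5.2.** *Step 1 takes polynomial time. It finds a point of objective value at most $4\cdot OPT$ with $A_t(y_t)\le3z_t$ for every $t$.*

*Proof.* Let $(y^*,z^*)$ be an optimal integer solution, and let $C_{\max}$ bound every $C_t(S)$. If $\|y-y^*\|_\infty\le\delta$, then $y_t$ is a convex combination of 0-1 vectors with weight at least $1-m\delta$ on $y_t^*$. So every inequality from Lemma 5.1 holds at $(y,z)$ when $z_t\ge z_t^*+m\delta C_{\max}$.

For $B\ge2\cdot OPT$, there is thus a box of side $2^{-\mathrm{poly}(N)}$ that satisfies the budget and every cut we could generate. The volume argument for the ellipsoid method [16] shows that a point is then accepted in polynomial time. The bound on $A_t(y_t)$ follows from Lemma 5.1. □

**Lemma 5.3.** *After Steps 2 and 3, we have $C_t(S_t)\le12A_t(y_t)$.*

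*Proof.* We modify the optimal auxiliary flow. Flow to large facilities is unchanged. Flow to the first batch of a list is sent to the hub. Flow to any later batch is sent to the facility opened in the preceding batch.

A batch in list $(s,h)$ receives less than $6\eta\,2^{-h}u_s\le2^{-h-2}u_s$ units. This is less than half the capacity of any facility in that list. The first batches of all lists of $s$ together receive at most $u_s/2$. A facility acts at most once as a hub and at most once for a batch, so all capacities are respected.

Since the lists are sorted by radius, flow moves at most $6r_i$ away from $i$. Finally, $c_{ij}+6r_i\le12(c_{ij}+r_i/2)$. □

The next lemma adapts the primal-dual algorithm of Jain & Vazirani [19], with an ordered pruning step as in [24].

**Lemma 5.4.** *For any one group, we can find in polynomial time hubs of total opening cost at most $\eta^{-1}\sum_if_iy_i$, where the sum is over the small facilities of the group.*

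*Proof.* Process the sets $B_i$ with $r_i<\infty$ in increasing order of $r_i$. Raise a variable $\mu_i$ from zero until some $s\in B_i$ is *tight*, meaning that $\sum_{i':s\in B_{i'}}\mu_{i'}=f_s$. Two tight facilities *conflict* if both lie in a set $B_i$ with $\mu_i>0$. Scan the tight facilities in decreasing order of capacity, and keep each one that does not conflict with one already kept.

Each positive $\mu_i$ pays for at most one kept facility. So their cost is at most
$$\sum_i\mu_i\le\eta^{-1}\sum_i\mu_i\,y(B_i)\le\eta^{-1}\sum_sf_sy_s.$$

Let $s\in B_i$ be tight just after $i$ is processed. If $s$ is kept, it is a hub for $i$. Otherwise $s$ conflicts, through some $B_{i'}$, with a kept facility $s'$ that has $u_{s'}\ge u_s\ge u_i$. No set containing $s$ is raised once $s$ is tight, so $r_{i'}\le r_i$. Hence $c_{is'}\le r_i+2r_{i'}\le3r_i$. □

**Theorem 5.5.** *For arbitrary metrics, costs and hard capacities, the $k$-stage problem has a deterministic $O(k)$-approximation algorithm. The multi-period problem has a randomized polynomial-time algorithm that returns an $O(\log(2mT))$-approximate solution with probability at least $1/2$.*

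*Proof.* By Lemmas 5.2 and 5.3, the assignment cost after Steps 2 and 3 is at most $36\sum_tw_tz_t$. It remains to bound the facility cost.

For the $k$-stage problem, use Lemma 5.4 in Step 2, and open the cheapest member of each complete batch in Step 3. The choices for a group depend only on that group's variables. They are therefore constant on the cells of its partition. Large facilities cost at most $1/\eta$ times their fractional cost. The hubs cost at most $1/\eta$ times the fractional cost of the small facilities, and so do the facilities chosen from the disjoint batches. The total is at most $48k$ times the fractional opening cost.

For the multi-period problem, let $\Gamma=\lceil24\ln(8mT)\rceil$. In one *round*, we draw independent thresholds $\theta_i$ uniformly from $[0,1/\Gamma)$, and keep $i$ open in those periods with $y_{it}>\theta_i$. Facility $i$ is open in period $t$ with probability $\min(1,\Gamma y_{it})$. It is newly opened in that period with probability at most $\Gamma(y_{it}-y_{i,t-1})^+$. So the expected cost of a round is at most $\Gamma$ times the fractional opening and running cost.

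In each period, a round opens every large facility. It misses a given set of weight at least $\eta$ with probability at most $e^{-\Gamma\eta}\le1/(8mT)$.

Take the union of two independent rounds. If the first meets every $B_i$, it supplies the hubs, which in turn determine the batches. The second then needs to meet every complete batch. There are at most $2mT$ sets in all, so the probability of a miss is at most $1/4$. By Markov's inequality, the facility cost exceeds $8\Gamma$ times its fractional value with probability at most $1/4$. □
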